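# The Cost of Translating ALC into Aleatoric Description Logic without Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Aleatoric description logic can express the exact probability that a randomly sampled functional interpretation satisfies an $\mathcal{ALC}$ formula. The known translation uses conditioning to ask several questions about one sampled individual. This paper determines the cost of doing without it.

Consider a formula of depth $d$ with $n$ variables, where a variable is an atomic concept at the end of a path of roles. With conditioning, size $O(2^n n(d+1)^2)$ suffices. It is shown that conditioning can always be avoided, at size $(d+1)2^{O(n^2)}$ and without auxiliary coins. The exponent is optimal up to a constant factor: some formulas of depth one with two roles require $2^{\Omega(n^2)}$ distinct subformulas, even when coins of known bias are supplied. For formulas of length $m$, the worst-case cost lies between $2^{\Omega(m^2/\log m)}$ and $2^{O(m^2)}$, against $2^{O(m)}$ with conditioning. The lower bounds concern exact translations, and any fixed additive error allows size $(d+1)2^{O(n)}$.

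## 1 Introduction

Aleatoric description logic (ADL), introduced by French and Smoker [6], describes uncertain knowledge by games of dice. Each occurrence of a concept or role in a formula is a fresh roll. An agent who asks whether a random contact has a virus, and then whether a random contact has a fever, may have asked about two different people. In an interpretation of $\mathcal{ALC}$ where roles are functions, both questions concern the same person.

The main expressivity result of [6, Theorem 5.10] reconciles these readings. Every $\mathcal{ALC}$ formula has an ADL translation whose value is the probability that the formula holds in a sampled functional interpretation. The construction conditions each roll of a role on the answers already received, so that several rolls behave as one. French and Smoker describe the if-then-else and marginalisation operators as essential for this purpose. They give no bounds on the size of the translation.

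Conditioning is a demanding operation. It is played by rerolling until a condition holds, with no bound on the number of rolls, and it is the only source of division and discontinuity in the semantics. It is therefore natural to ask whether the translation can be improved to use plain expectations only. It can, and the following table gives the worst-case size.

| Parameters | With conditioning | Without conditioning: upper bound | Without conditioning: lower bound |
|---|---|---|---|
| $n$ variables, depth $d\ge1$ | $O(2^n n(d+1)^2)$ | $(d+1)2^{O(n^2)}$ | $2^{\Omega(n^2)}$ |
| length $m$ | $2^{O(m)}$ | $2^{O(m^2)}$ | $2^{\Omega(m^2/\log m)}$ |

The upper bounds count the nodes of a syntax tree. The lower bounds count distinct subformulas, so they remain valid when repeated subformulas are given names.

The quadratic exponent comes from a connection with the clique versus independent set problem. The upper bound starts from the halving argument of Yannakakis [12]. This gives a formula that is correct when the probability is $0$ or $1$, and the main work is to make it exact everywhere at polynomial cost. The lower bounds adapt constructions of Pabbaraju [11] and of Balodis, Ben-David, Göös, Jain and Kothari [2]. For the bound in terms of length, the hard instance must also be defined by a very short formula.

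Section 2 presents the logic and the translation with conditioning. Section 3 removes conditioning, and Section 4 proves the lower bounds. Section 5 shows that approximation is cheaper, and that if-then-else cannot be replaced by conjunction and negation. All proofs are self-contained apart from standard probability inequalities.

## 2 Aleatoric description logic

### 2.1 Syntax and semantics

With $A$ ranging over atomic concepts and $\rho$ over roles, the formulas of ADL are
$$\alpha::=\top\mid\bot\mid A\mid(\alpha\,?\,\alpha:\alpha)\mid[\rho](\alpha\,|\,\alpha).$$
The *size* of a formula is the number of nodes in its syntax tree.

**Definition 2.1** ([6]). An *aleatoric belief model* $\mathcal B$ has a set $I$ of individuals. For each $i\in I$ it gives a number $A(i)\in[0,1]$ for each atomic concept, and a discrete probability distribution $\rho(i,\cdot)$ on $I$ for each role. A distinguished role $\mathtt{id}$ satisfies $\mathtt{id}(j,\cdot)=\mathtt{id}(i,\cdot)$ whenever $\mathtt{id}(i,j)>0$. The values of formulas are $\mathcal B_i(\top)=1$, $\mathcal B_i(\bot)=0$, $\mathcal B_i(A)=A(i)$, and
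$$\mathcal B_i((\alpha\,?\,\beta:\gamma))=\mathcal B_i(\alpha)\mathcal B_i(\beta)+(1-\mathcal B_i(\alpha))\mathcal B_i(\gamma),$$
$$\mathcal B_i([\rho](\alpha\,|\,\beta))=\frac{\sum_j\rho(i,j)\mathcal B_j(\alpha)\mathcal B_j(\beta)}{\sum_j\rho(i,j)\mathcal B_j(\beta)}.$$
The last value is $1$ if the denominator vanishes.

We abbreviate $\lnot\alpha=(\alpha\,?\,\bot:\top)$, $\alpha\sqcap\beta=(\alpha\,?\,\beta:\bot)$, $\alpha\sqcup\beta=(\alpha\,?\,\top:\beta)$ and $E_\rho\alpha=[\rho](\alpha\,|\,\top)$. The connectives are also applied to values, so that $a\sqcup b=a+b-ab$. A formula is *unconditional* if every marginalisation in it has the form $E_\rho\alpha$.

### 2.2 Translations

The formulas of $\mathcal{ALC}$ are built from $\top$ and atomic concepts by $\sqcap$, $\lnot$ and $\exists\rho$. When all roles are functions, $\exists\rho$ commutes with the Boolean connectives. A formula is then a Boolean function of its *variables*, which are the pairs $(w,A)$ such that $A$ occurs under the sequence $w$ of quantified roles. Its *depth* is the greatest length of such a $w$, and its *length* is the number of nodes in its syntax tree. Formulas without variables are constant, and will be ignored.

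A functional interpretation is sampled from $\mathcal B_i$ as follows. Put $i_\epsilon=i$, draw $i_{w\rho}$ from $\rho(i_w,\cdot)$, and make the variable $(w,A)$ true with probability $A(i_w)$. Each draw is made once, with fresh randomness. Write $P_i$ for the resulting probability measure. This is the sampling described in [6, Section 5]. (The recursion printed in Definition 5.6 there has a sum over roles where independent sampling requires a product.)

**Definition 2.2.** An ADL formula $\alpha^*$ is a *translation* of the $\mathcal{ALC}$ formula $\alpha$ if $\mathcal B_i(\alpha^*)=P_i(\alpha)$ for every model $\mathcal B$ and individual $i$.

For comparison with later results, here is the conditioning idea of [6] in a form that gives a size bound.

**Lemma 2.3.** *Every $\mathcal{ALC}$ formula with $n$ variables and depth $d$ has a translation of size $O(2^n n(d+1)^2)$.*

**Proof.** For a partial assignment $\eta$ to the variables, let $\eta_\rho$ be the partial assignment $(w,A)\mapsto\eta(\rho w,A)$. Let $\mathrm{all}(\eta)$ be the conjunction of the literals that $\eta$ prescribes at the empty word, and of the formulas $E_\rho\,\mathrm{all}(\eta_\rho)$ for which $\eta_\rho$ is nonempty. This formula is unconditional, has size $O(n(d+1))$, and has value $P_i(\eta)$.

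For a variable $v$ outside the domain of $\eta$, define $\mathrm{next}(v,\eta)$ by
$$\mathrm{next}((\epsilon,A),\eta)=A,\qquad \mathrm{next}((\rho w,A),\eta)=[\rho]\big(\mathrm{next}((w,A),\eta_\rho)\,\big|\,\mathrm{all}(\eta_\rho)\big).$$
Induction on the word of $v$ gives $\mathcal B_i(\mathrm{next}(v,\eta))\,P_i(\eta)=P_i(\eta\text{ and }v)$. In the inductive step, the denominator of the marginalisation cancels the factor of $P_i(\eta)$ belonging to $\rho$. If that factor is zero, both sides vanish.

Take a complete decision tree for the formula, and use $\mathrm{next}(v,\eta)$ to query $v$ after the answers $\eta$. Each leaf $\eta$ is reached with probability $P_i(\eta)$, and each query has size $O(n(d+1)^2)$. $\square$

### 2.3 Example

Suppose an agent wants the probability that a random contact and a random neighbour agree both on having a virus and on having a fever. There are four states $x$ of health, with probabilities $p_x$ for the contact and $q_x$ for the neighbour. The required value is $\sum_xp_xq_x$. Without conditioning, each roll of a role answers only one yes-or-no question, which is too little to identify the state of the person rolled.

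The agent can still play an exact game. For each state $x$, roll a new neighbour and ask whether that neighbour is in state $x$. Let $S$ be the set of states that received a positive answer. Then roll one contact and ask whether the contact's state lies in $S$. Since $x\in S$ with probability $q_x$, the game has the required value.

With $2^n$ states this game has $2^{2^n}$ possible final questions. The next section reduces the cost to $2^{O(n^2)}$.

## 3 Translation without conditioning

### 3.1 Two dice

Let $X$ and $Y$ be finite sets with at least two elements each, and put $N=|X||Y|$. Let $p$ and $q$ range over the distributions on $X$ and $Y$.

**Definition 3.1.** A *scheme* is an if-then-else formula whose leaves have the form $p(S)$ with $S\subseteq X$, or $q(T)$ with $T\subseteq Y$. Its value is a function of $(p,q)$. The constants are $\top=p(X)$ and $\bot=p(\emptyset)$.

For a cell $c=(x,y)$ put $\pi_c=p_xq_y$, and for a *matrix* $M\subseteq X\times Y$ put $\mu(M)=\sum_{c\in M}\pi_c$. The complement of $M$ is $\overline M$. A column $y$ is *live* if $\{x:(x,y)\in M\}$ is neither $\emptyset$ nor $X$. We build a scheme for $\mu(M)$ by induction on the number of live columns.

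**Lemma 3.2.** *If $M$ has at most three live columns, then $\mu(M)$ has a scheme of size at most $22$.*

**Proof.** For each live column $y$, test $p(\{x:(x,y)\in M\})$. Then test $q(T)$, where $T$ consists of the full columns and the live columns whose test succeeded. The value is $\mu(M)$ by linearity of expectation. There are at most $7$ internal nodes and $15$ leaves. $\square$

The induction repeatedly improves an approximation $g$ to a target $f$ by the following identity:
$$\text{if } U=\theta f-\delta\text{ and }U'=\theta(1-f)+\delta,\text{ then }\ (g\,?\,\lnot U':U)=f+(1-\theta)(g-f)-\delta.\tag{1}$$
Since $g$ occurs only once in the new scheme, repeated use of (1) increases the size additively.

**Lemma 3.3.** *There is an absolute constant $C$ with the following property. Let $t\ge1$, and suppose that $\mu(M')$ has a scheme of size at most $W$ whenever $M'\subseteq X\times Y$ has at most $2^{t-1}+2$ live columns. If $M$ has at most $2^t+2$ live columns, then $\mu(M)$ has a scheme of size at most $N^CW$.*

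**Proof.** Put $f=\mu(M)$. In this proof *few* means $N^{O(1)}$, and a function is *cheap* if it has a scheme of size $N^{O(1)}W$. All implied constants are absolute. Negations, if-then-else combinations, and products or disjunctions of few cheap functions are cheap. We must show that $f$ is cheap.

Partition $Y$ into $Y_1$ and $Y_2$, each containing at most $2^{t-1}+1$ live columns. Put
$$a=\mu(M\cap(X\times Y_1)),\qquad b=\mu(M\cap(X\times Y_2)),\qquad s=q(Y_1),$$
and define $a',b'$ from $\overline M$ in the same way. These five functions are cheap, and
$$f=a+b,\qquad 1-f=a'+b',\qquad a+a'=s,\qquad b+b'=1-s.\tag{2}$$
Deleting one cell creates at most one live column. Hence $f-\pi_c$ is a sum of two cheap functions for every $c\in M$, and so is $1-f-\pi_{c'}$ for every $c'\in\overline M$.

An *$M$-sum* is a sum of few terms $\pi_c\gamma$ with $c\in M$ and $\gamma$ cheap, and an *$\overline M$-sum* is defined likewise. A *mixed sum* is a sum of few terms $\pm\pi_c\pi_{c'}\gamma$ with $c\in M$, $c'\in\overline M$ and $\gamma$ cheap. The product of an $M$-sum and an $\overline M$-sum is a mixed sum.

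*Step 1: there is a cheap $g_1$ such that $g_1-f$ is a mixed sum.*

Let $M_x=\{y:(x,y)\in M\}$. Let $L$ be the set of rows $x$ for which $M_x$ contains at most half of the live columns, and let $H=X\setminus L$. Define
$$M[x]=\begin{cases}M\cap(X\times M_x)&\text{if }x\in L,\\ \overline M\cap(X\times(Y\setminus M_x))&\text{if }x\in H.\end{cases}$$
Each $M[x]$ has at most $2^{t-1}+1$ live columns. With empty disjunctions read as $0$, the following functions are therefore cheap:
$$g_L=\bigsqcup_{x\in L}\mu(M[x]),\qquad g_H=\bigsqcup_{x\in H}\mu(M[x]),\qquad g_1=(p(L)\,?\,g_L:\lnot g_H).$$

The expansion $\bigsqcup_j\gamma_j=\sum_j\gamma_j\prod_{l<j}(1-\gamma_l)$ shows that $g_L$ is an $M$-sum. For $x\in L$, the function $p_x(1-g_L)$ is a cheap function times
$$p_x\,(1-\mu(M[x]))=\sum_{(x',y)\notin M[x]}p_xp_{x'}q_y.$$
In each term, either $(x',y)\in\overline M$ or $(x,y)\in\overline M$. Summing over $x\in L$ shows that $p(L)(1-g_L)$ is an $\overline M$-sum. Symmetrically, $g_H$ is an $\overline M$-sum and $p(H)(1-g_H)$ is an $M$-sum.

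It follows that $g_1=p(L)g_L+p(H)(1-g_H)$ is an $M$-sum, and that $1-g_1=p(L)(1-g_L)+p(H)g_H$ is an $\overline M$-sum. Thus $g_1-f=g_1(1-f)-f(1-g_1)$ is a mixed sum.

*Step 2: there is a cheap $g_2$ such that $g_2-f$ is a sum of few terms*
$$\pm z(1-z)\,\pi_c\pi_{c'}\gamma,\qquad z\in\{a,b,a',b',s\},\quad c\in M,\quad c'\in\overline M,\quad\gamma\text{ cheap}.\tag{3}$$

The factor $z(1-z)$ will take the place of a coin of known bias. Put
$$B=(a\sqcup b)(a'\sqcup b'),\qquad\theta=(1-ab)(1-a'b'),\qquad g=(B\,?\,(a\,?\,\lnot b:b):g_1).$$
These functions are cheap, and $B$ is also a mixed sum. Since $(a\,?\,\lnot b:b)=f-2ab$, we have
$$g-f=-2abB+(1-B)(g_1-f).$$
The identity $(1-ab)(a+b)=(ab\,?\,\lnot(ab):a\sqcup b)$ shows that $\theta f$ is cheap. Its counterpart for $a',b'$ shows that $\theta(1-f)$ is cheap. Applying (1) with $\delta=0$ gives a cheap $g_2$ with
$$g_2-f=-2ab\cdot(1-\theta)B+(1-\theta)(1-B)\cdot(g_1-f).$$
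Both $(1-\theta)B$ and $g_1-f$ are mixed sums. It therefore suffices to write each of $2ab$ and $(1-\theta)(1-B)$ as $\sum_z z(1-z)G_z$, where the $G_z$ are fixed integer polynomials in $a,b,a',b',s$.

Treat these five letters as indeterminates for a moment. Modulo the five polynomials $z(1-z)$, the ring $\mathbb Z[a,b,a',b',s]$ is the ring of all functions $\{0,1\}^5\to\mathbb Z$. Put
$$R_1=a+a'-s,\qquad R_2=b+b'+s-1.$$
A function belongs to the ideal generated by $R_1,R_2$ exactly when its value at each point is an integer combination of their values there. Both of our polynomials pass this test:

- The polynomial $2ab$ is nonzero only when $a=b=1$. If $s=0$ then $R_1\in\{1,2\}$, and if $s=1$ then $R_2\in\{1,2\}$. In either case one of them divides $2$.
- The polynomial $(1-\theta)(1-B)$ is nonzero only when $(a,b,a',b')$ is $(1,1,0,0)$ or $(0,0,1,1)$. There $R_1+R_2=1$.

So both polynomials lie in the ideal generated by $R_1$, $R_2$ and the five $z(1-z)$. On substituting the actual functions, $R_1$ and $R_2$ vanish by (2). This gives the required expressions.

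*Step 3: the error terms can be cancelled one at a time.*

First note that if $z,\gamma_1,\gamma_2,\gamma_3$ are cheap, then so is
$$z(1-z)(\gamma_1+\gamma_2+\gamma_3).\tag{4}$$
To compute it, test $z$ three times. Return $\bot$ if the outcomes all agree, and test $\gamma_l$ if the $l$-th outcome differs from the other two. Each $l$ is chosen with probability $z(1-z)^2+z^2(1-z)=z(1-z)$.

Write $g_2-f=e_1+\dots+e_r$ with terms as in (3). Let $\theta_j$ be the factor $z(1-z)$ of $e_j$, and let $\lambda_j=\prod_{l\le j}(1-\theta_l)$, which is cheap. Starting from $h_0=g_2$, obtain $h_j$ from $h_{j-1}$ by (1), with $\theta=\theta_j$ and $\delta=\lambda_je_j$. By induction,
$$h_j-f=\lambda_j\sum_{l>j}e_l,$$
so $h_r=f$.

It remains to check that each round has cheap $U$ and $U'$. If $e_j$ carries a plus sign, write $\delta=\theta_j\pi_c\gamma$ with $c\in M$ and $\gamma$ cheap. Then
$$U=\theta_j\big((f-\pi_c)+\pi_c(1-\gamma)\big),\qquad U'=\theta_j\big(a'+b'+\pi_c\gamma\big).$$
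If it carries a minus sign, write $\delta=-\theta_j\pi_{c'}\gamma$ with $c'\in\overline M$ and $\gamma$ cheap. Then
$$U=\theta_j\big(a+b+\pi_{c'}\gamma\big),\qquad U'=\theta_j\big((1-f-\pi_{c'})+\pi_{c'}(1-\gamma)\big).$$
All four expressions have the form (4), by the observation following (2), and none uses an earlier $h_l$. Each of the few rounds therefore adds $N^{O(1)}W$ to the size, so $f$ is cheap. $\square$

**Lemma 3.4.** *There is an absolute constant $\kappa$ such that, if $|X|=2^{n_1}$ and $|Y|=2^{n_2}$ with $n_1,n_2\ge1$, then every $\mu(M)$ has a scheme of size at most $2^{\kappa n_1n_2}$.*

**Proof.** By symmetry assume $n_2\le n_1$. Start from Lemma 3.2 and apply Lemma 3.3 for $t=1,\dots,n_2$. The resulting size is at most $22\cdot2^{C(n_1+n_2)n_2}\le2^{(2C+5)n_1n_2}$. $\square$

### 3.2 Arbitrary formulas

The general translation applies Lemma 3.4 wherever the variables divide into independent groups.

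**Theorem 3.5.** *Every $\mathcal{ALC}$ formula with $n$ variables and depth $d$ has an unconditional translation of size at most $(2d+4)\,2^{\kappa\binom n2}$. In particular, a formula of length $m$ has one of size $2^{O(m^2)}$.*

**Proof.** We prove the bound for every Boolean function of a set $V$ of $n$ variables whose words have length at most $d$. The induction is on $n+d$.

If $V=\{(\epsilon,A)\}$, use one of $\top,\bot,A,\lnot A$, each of size at most $4$.

If all the words begin with the same role $\rho$, delete that first letter, translate the resulting function, and prefix $E_\rho$. This adds two nodes.

Otherwise, partition $V$ into nonempty sets $V_1,V_2$, of sizes $n_1,n_2$, so that no role begins both a word of $V_1$ and a word of $V_2$. Under every $P_i$, the assignments to $V_1$ and $V_2$ are independent. Let $p$ and $q$ be their distributions, and take the scheme that Lemma 3.4 gives for the matrix of satisfying assignments. Each leaf is the probability of a Boolean function of $V_1$ or of $V_2$, and can be replaced by its translation. The bound follows from $\binom n2=\binom{n_1}2+\binom{n_2}2+n_1n_2$. $\square$

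## 4 Lower bounds

In this section, unconditional formulas may also contain arbitrary constants from $[0,1]$, representing coins of known bias. This only strengthens the lower bounds.

### 4.1 Separating rectangles

Let $\varphi(x,y)$ be a Boolean formula, with $x\in X=\{0,1\}^{n_1}$ and $y\in Y=\{0,1\}^{n_2}$. Fix distinct roles $\rho,\sigma$ other than $\mathtt{id}$. Let $\alpha_\varphi$ be obtained by replacing each $x_l$ with $\exists\rho.A_l$ and each $y_l$ with $\exists\sigma.A_l$. It has depth one, at most $n_1+n_2$ variables, and length linear in that of $\varphi$.

**Definition 4.1.** A *$K$-hard family* for $\varphi$ consists of a finite nonempty set $Z$ and nonempty sets $S_z^b\subseteq X$ and $T_z^b\subseteq Y$, for $z\in Z$ and $b\in\{0,1\}$, such that:

1. $\varphi$ has the constant value $b$ on $S_z^b\times T_z^b$;
2. every $D\subseteq Z$ with $|D|>|Z|/K$ contains $z,z'$ with $S_z^1\cap S_{z'}^0\neq\emptyset$;
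3. every such $D$ also contains $z,z'$ with $T_z^1\cap T_{z'}^0\neq\emptyset$.

The elements $z,z'$ are allowed to coincide.

**Lemma 4.2.** *If $\varphi$ has a $K$-hard family, then every unconditional translation of $\alpha_\varphi$ has at least $K/2$ distinct subformulas.*

**Proof.** For nonempty $S\subseteq X$ and $T\subseteq Y$, define a model $\mathcal B^{S,T}$ on the disjoint union of $\{o\}$, $X$ and $Y$. Let $\rho(o,\cdot)$ be uniform on $S$ and $\sigma(o,\cdot)$ uniform on $T$. In every other case, a role sends an individual to itself. Put $A_l(x)=x_l$ and $A_l(y)=y_l$, and let all remaining concept values be $0$. The value $\beta(x)$ of a formula $\beta$ at $x\in X$ does not depend on $S$ or $T$, and the same holds on $Y$.

Fix an unconditional translation $\alpha^*$ and some $z\in Z$. Call a formula *decisive* if its values at $o$ in $\mathcal B^{S_z^1,T_z^1}$ and $\mathcal B^{S_z^0,T_z^0}$ are $0$ and $1$, in either order. By condition 1, $\alpha^*$ is decisive. Take a minimal decisive subformula.

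It is not an atom or a constant, as these have the same value in both models. It is not $E_\tau\beta$ with $\tau\notin\{\rho,\sigma\}$, as this has the same value at $o$ as $\beta$.

Suppose it is $(\beta\,?\,\gamma:\gamma')$. Since $\beta$ is not decisive, its value is positive in both models or less than $1$ in both. A convex combination of numbers in $[0,1]$ equals $0$ or $1$ only if every number with positive weight has that same value. So $\gamma$ is decisive in the first case and $\gamma'$ in the second, contradicting minimality.

The subformula is therefore $E_\rho\beta$ or $E_\sigma\beta$. Colour $z$ by this subformula together with its value $b$ in the first model. If the colour is $(E_\rho\beta,b)$, then $\beta$ equals $b$ throughout $S_z^1$ and $1-b$ throughout $S_z^0$. Hence $S_z^1\cap S_{z'}^0=\emptyset$ for all $z,z'$ of this colour. By condition 2, there are at most $|Z|/K$ such elements. Condition 3 gives the same bound for colours $(E_\sigma\beta,b)$. So there are at least $K$ colours, and each subformula accounts for at most two. $\square$

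### 4.2 Example

Let $k\ge2$ be a power of two. The *multiplexer* $\varphi(x,y)=y_x$ selects one of the $k$ bits of $y$ using an address $x$ of $\log_2k$ bits. Branching on the address bits gives a Boolean formula of length $O(k)$.

With conditioning, $\alpha_\varphi$ has a translation of size $O(k\log k)$: query the address as in Lemma 2.3, and then test $E_\sigma A_x$.

Now let $Z$ be the set of nonconstant strings in $\{0,1\}^k$, with $S_z^b=\{x:z_x=b\}$ and $T_z^b=\{z\}$. This family is $|Z|$-hard. Condition 2 holds because two distinct strings differ somewhere, and condition 3 holds with $z=z'$. Every unconditional translation therefore has at least $2^{k-1}-1$ distinct subformulas. Removing conditioning can thus lengthen a translation exponentially.

### 4.3 The number of variables

To reach the exponent $n^2$ we use a linear variant of the hashing construction of Pabbaraju [11]. Write $[k]=\{1,\dots,k\}$, and $w[t]$ for the $t$-th bit of a string $w$.

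**Lemma 4.3.** *For every $k\ge1$ there are injective linear maps $G_1,\dots,G_k:\mathbb F_2^k\to\mathbb F_2^{5k}$ with the following property. If $u\ne0$ and $t_j(u)$ is the position of the first $1$ in $G_ju$, then $\sum_jt_j(u)\le5k$.*

**Proof.** Give each $G_j$ an infinite sequence of independent uniformly random rows. For fixed $u\ne0$, the $t_j(u)$ are independent with $\Pr[t_j(u)=t]=2^{-t}$, so $(3/2)^{t_j(u)}$ has mean $3$. By Markov's inequality,
$$\Pr\Big[\sum_jt_j(u)>5k\Big]\le\big(3\,(2/3)^5\big)^k<2^{-k}.$$
Some choice therefore works for all $u\neq0$. Keep the first $5k$ rows of each map. $\square$

**Lemma 4.4.** *For every $k\geq1$, some Boolean formula on $\{0,1\}^{12k}\times\{0,1\}^{12k}$ has a $2^{k^2}$-hard family.*

**Proof.** A *record* consists of an index in $[k]$, a list of $k$ bits, and a list of $k$ nonempty bit strings of total length at most $5k$. It can be encoded in $12k$ bits: $k$ for the index, $k$ for the bits, $5k$ for the concatenated strings, and $5k$ to mark their ends. For records $x=(i,(s_l,w_l)_{l\in[k]})$ and $y=(j,(s'_l,w'_l)_{l\in[k]})$, define
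$$\varphi(x,y)=\begin{cases}s_j\oplus w'_i[\,|w_j|\,]&\text{if }|w_j|\le|w'_i|,\\ s'_i\oplus w_j[\,|w'_i|\,]&\text{otherwise.}\end{cases}$$
On other inputs $\varphi$ is arbitrary.

Let $Z$ consist of all $z=(u_1,\dots,u_k,v_1,\dots,v_k)$ with entries in $\mathbb F_2^k$.

- Put $x$ in $S_z^b$ if, for every $l$, the string $w_l$ is a prefix of $G_iv_l$ and $s_l=(G_lu_i)[\,|w_l|\,]\oplus b$.
- Put $y$ in $T_z^b$ if, for every $l$, the string $w'_l$ is a prefix of $G_ju_l$ and $s'_l=(G_lv_j)[\,|w'_l|\,]\oplus b$.

These sets are nonempty, since all the strings may have length one. On $S_z^b\times T_z^b$, the string $w'_i$ is a prefix of $G_ju_i$ and $w_j$ is a prefix of $G_iv_j$. Both cases of the definition then give $\varphi=b$.

Suppose $|D|>|Z|/2^{k^2}=2^{k^2}$. Two distinct members $z,z'$ of $D$ have the same $v_1,\dots,v_k$, and so $u_i\ne u'_i$ for some $i$. Take the record in $S_z^1$ with index $i$ and lengths $|w_l|=t_l(u_i\oplus u'_i)$. These lengths are permitted by Lemma 4.3. The strings $G_lu_i$ and $G_lu'_i$ differ at position $|w_l|$, so this record also lies in $S_{z'}^0$. This proves condition 2, and condition 3 is symmetric. $\square$

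Lemmas 4.2 and 4.4 show that the exponent in Theorem 3.5 is optimal up to a constant factor.

**Theorem 4.5.** *For every $k\geq 1$ there is an $\mathcal{ALC}$ formula of depth one, with two roles and at most $24k$ variables, all of whose unconditional translations have at least $2^{k^2-1}$ distinct subformulas.*

### 4.4 The length of the formula

Theorem 4.5 does not control the length of the formula, which must decode strings of varying lengths. The next construction is designed to need only multiplexers and one short list. Its hypergraph is a variant of the everywhere almost-hittable hypergraphs of [2].

Let $h$ be a sufficiently large integer, and put
$$r=2^h,\qquad\ell=64h,\qquad k=\ell r,\qquad V=[\ell]\times[r].$$
Let $\mathcal E$ be a set of $kr$ *edges*, so that $|\mathcal E|\le2^{3h}$. Each edge $e$ will be given a vertex set $V_e=\{(l,e_l):l\in[\ell]\}$, with $e_l\in[r]$. For $F\subseteq V$ put $\mathcal E(F)=\{e:|V_e\cap F|\ge\ell/2\}$.

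**Lemma 4.6.** *The sets $V_e$ can be chosen so that $|\mathcal E(F)|\le8r$ whenever $|F|\le k/4$.*

**Proof.** Choose all the $e_l$ independently and uniformly. For fixed $F$ with $|F|\le k/4$, the number $|V_e\cap F|$ is a sum of $\ell$ independent indicators and has mean at most $\ell/4$. By Hoeffding's inequality, $e\in\mathcal E(F)$ with probability at most $\exp(-\ell/8)$. The probability that this happens for some $F$ and some $8r$ edges is at most
$$2^k|\mathcal E|^{8r}\exp(-\ell r)\le\big(2^{88h}\exp(-64h)\big)^r<1.\qquad\square$$

**Lemma 4.7.** *Some Boolean formula of length $O(k)$ has a $2^{kr/16}$-hard family.*

**Proof.** Fix vertex sets as in Lemma 4.6.

*The formula.* The input $x$ specifies an edge $e$, a bit $s$, and bits $w_{l,j}$ for $l\in[\ell]$ and $j\in[r]$. The input $y$ specifies an index $j\in[r]$, a set $F\subseteq V$, a function $c:V\to\{0,1\}$, and a set $L$ of at most $8r$ edges. Define
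$$\varphi(x,y)=\begin{cases}s\oplus[e\in L]&\text{if }V_e\subseteq F,\\[2pt] \displaystyle\bigvee_{l\,:\,(l,e_l)\notin F}\big(w_{l,j}\oplus c(l,e_l)\big)&\text{otherwise,}\end{cases}$$
where a statement in square brackets denotes its truth value.

Encode $e$ by a name of $O(h)$ bits together with the binary addresses $e_1,\dots,e_\ell$. Encode $j$ in binary, and $F$ and $c$ as bit vectors. Encode $L$ as a list of $8r$ names, padded with an unused name. The formula need only be correct on valid encodings.

For each $l$, each of $w_{l,j}$, $c(l,e_l)$ and $[(l,e_l)\in F]$ is computed by a multiplexer of length $O(r)$, and is used a constant number of times. The test $e\in L$ has length $O(rh)$. The total length is $O(\ell r)=O(k)$.

*The family.* Let $Z$ consist of all $z=(u_1,\dots,u_r,\psi)$ with $u_j:V\to\{0,1\}$ and $\psi:\mathcal E\to\{0,1\}$. Thus $|Z|=2^{2kr}$.

- Put $x$ in $S_z^b$ if $s=\psi(e)\oplus b$ and $w_{l,j}=u_j(l,e_l)$ for all $l,j$.
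- Put $y$ in $T_z^b$ if $c(v)=u_j(v)\oplus b$ for all $v\notin F$, and $L=\{e:V_e\subseteq F,\ \psi(e)=1\}$.

These sets are nonempty; for the second, take $F=L=\emptyset$. Substitution gives $\varphi=b$ on $S_z^b\times T_z^b$ in both cases of the definition. Now let $D\subseteq Z$ with $|D|>2^{2kr-kr/16}$.

*Condition 2.* Since $|D|>2^{kr}$, two members $z,z'$ have the same $u_1,\dots,u_r$ and satisfy $\psi(e)\ne\psi'(e)$ for some $e$. The element of $S_z^1$ with edge $e$ lies in $S_{z'}^0$.

*Condition 3.* The tuple $(u_1,\dots,u_r)$ takes more than $2^{15kr/16}$ values on $D$. Hence, for some $j$, there is $D_0\subseteq D$ with $|D_0|\ge2^{15k/16}$ on which $z\mapsto u_j$ is injective. Fix this $j$.

For $F\subseteq V$ and $D'\subseteq D_0$, call $(F,D')$ *good* if:

- $|F|\le k/4$;
- the restrictions $u_j|_F$ and $\psi|_{\mathcal E(F)}$ are the same for all members of $D'$;
- $|D'|\ge|D_0|\,2^{-|F|/2-|\mathcal E(F)|}$.

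The pair $(\emptyset,D_0)$ is good. Choose a good pair with $|F|$ as large as possible. Injectivity gives $|D'|\le2^{k-|F|}$, so by Lemma 4.6,
$$15k/16-|F|/2-8r\le k-|F|.$$
Thus $|F|\le k/8+16r\le k/4-\ell$, as $h$ is large.

Let $J\subseteq V\setminus F$ with $1\le|J|\le\ell$. No value of $u_j|_J$ occurs on more than a fraction $2^{-|J|/2}$ of $D'$. Otherwise we could restrict $D'$ to that value, and then to the most frequent value of $\psi$ on $\mathcal E(F\cup J)\setminus\mathcal E(F)$. This would give a good pair with the larger set $F\cup J$.

Choose $z,z'\in D'$ independently and uniformly. If $e\notin\mathcal E(F)$, then $J=V_e\setminus F$ has more than $\ell/2$ elements. So $u_j$ and $u'_j$ agree on $V_e$ with probability at most $2^{-\ell/4}=2^{-16h}$. As there are at most $2^{3h}$ edges, we can fix $z,z'$ for which this agreement occurs for no $e\notin\mathcal E(F)$.

Put $F^*=\{v:u_j(v)=u'_j(v)\}$. Every edge with $V_e\subseteq F^*$ belongs to $\mathcal E(F)$. There are therefore at most $8r$ such edges, and $\psi,\psi'$ agree on them. Let $L$ consist of those with $\psi(e)=1$. Since $u'_j=u_j\oplus1$ outside $F^*$, the input $(j,F^*,u'_j,L)$ lies in $T_z^1\cap T_{z'}^0$. $\square$

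We have $kr=k^2/(64h)=\Omega(k^2/\log k)$, and consecutive values of $k=64h2^h$ differ by a factor of at most $4$. Lemmas 4.2 and 4.7 thus give the following theorem.

**Theorem 4.8.** *For every sufficiently large $m$ there is an $\mathcal{ALC}$ formula of depth one, with two roles and length at most $m$, all of whose unconditional translations have $2^{\Omega(m^2/\log m)}$ distinct subformulas.*

## 5 Variations

### 5.1 Approximate translations

The quadratic exponent depends on the exactness required by Definition 2.2.

**Lemma 5.1.** *Let $\alpha$ have $n$ variables and depth $d$, and let $0<\varepsilon\le1/2$. Some unconditional formula of size $O(8^nn(d+1)\log(1/\varepsilon))$ has value within $\varepsilon$ of $P_i(\alpha)$ in every pointed model.*

**Proof.** Put $f=P_i(\alpha)$. For each of the $2^n$ complete assignments $\eta$, the unconditional formula $\mathrm{all}(\eta)$ of Lemma 2.3 has value $\pi_\eta=P_i(\eta)$. Put
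$$\theta_\eta=\prod_{\zeta\ne\eta}(1-\pi_\zeta)\ \ge\ 1-\sum_{\zeta\ne\eta}\pi_\zeta=\pi_\eta.$$

To compute $\theta_\eta f$, test the $\pi_\zeta$ with $\zeta\neq\eta$ in a fixed order until one succeeds. If the first success is $\zeta$, return $\prod_{\xi\ge\zeta,\,\xi\ne\eta}(1-\pi_\xi)$ when $\zeta$ satisfies $\alpha$, and $\bot$ otherwise. If there is no success, return $\pi_\eta$ when $\eta$ satisfies $\alpha$, and $\bot$ otherwise. Each satisfying assignment $\zeta$ contributes $\theta_\eta\pi_\zeta$, and the size is $O(4^nn(d+1))$. The same construction gives $\theta_\eta(1-f)$.

Applying (1) with $\theta=\theta_\eta$ and $\delta=0$, once for each $\eta$, multiplies the error by $\prod_\eta(1-\theta_\eta)\le\exp(-1)$. Start from $\bot$ and repeat this $\lceil\ln(1/\varepsilon)\rceil$ times. $\square$

### 5.2 The if-then-else operator

Unlike conditioning, the general if-then-else operator cannot be removed at any cost in size.

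**Lemma 5.2.** *The exclusive-or of two atomic concepts has no translation built from $\top$, $\bot$ and atomic concepts using only $\sqcap$, $\lnot$ and marginalisation.*

**Proof.** Consider models with one individual, where the two concepts have values $a,b\in(0,1)$ and all others have value $0$. By induction, the value of every such formula is constantly $0$, constantly $1$, or a nonconstant polynomial in $a,b$ with values in $(0,1)$ and lexicographically leading coefficient $\pm1$. Products and negations preserve this property. The formula $[\rho](\beta\,|\,\gamma)$ has value $1$ if $\gamma$ is constantly $0$, and otherwise has the value of $\beta$. The required polynomial $a+b-2ab$ has leading coefficient $-2$. $\square$

## 6 Related work

The operators of ADL come from the modal aleatoric calculus of French, Gozzard and Reynolds [5]. The sampling semantics and the existence of translations are due to French and Smoker [6]. We know of no earlier result on translations without conditioning.

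A scheme is a Bernoulli factory, in the sense of Keane and O'Brien [9], that uses a bounded number of tosses and no auxiliary randomness. Morina, Łatuszyński, Nayar and Wendland [10] extend such factories to dice. Acharya, Canonne and Tyagi [1] show that a die cannot be simulated perfectly from a fixed number of rolls when each roll is reported with too few bits. The first half of the proof of Lemma 4.2 is an indistinguishability argument of a similar kind. By contrast, Lemma 3.4 shows that any single bit determined by two independent dice can be simulated perfectly from one-bit reports, by a formula of size quasipolynomial in the number of faces.

Separating the $1$-rectangles of a matrix from its $0$-rectangles is a bipartite relative of the clique versus independent set problem [12, 4]. Step 1 of Lemma 3.3 follows the halving argument behind Yannakakis's quadratic upper bound. Göös [7] proved the first superlogarithmic lower bound on the co-nondeterministic communication complexity of that problem. Balodis et al. [2], building on [3], made it nearly quadratic in the logarithm of the number of vertices, and Pabbaraju [11] made it optimal.

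Lemmas 4.3 and 4.4 owe their idea to [11], where blocks are compared pairwise by their earliest hash values. The linear form used here allows a pigeonhole argument in place of a lifting theorem. Lemma 4.7 combines the hypergraph idea of [2] with the density argument of Göös, Lovett, Meka, Watson and Zuckerman [8], and arranges them so that the matrix has a short Boolean formula. No improved bound for clique versus independent set itself is claimed. The contributions here are the connection with aleatoric translations, the exact construction of Section 3, and the lower bound in terms of formula length.

## 7 Conclusion

This paper has shown that the translation from $\mathcal{ALC}$ to aleatoric description logic needs only if-then-else and plain expectation. At any fixed positive depth, the optimal worst-case size of such an exact translation is $2^{\Theta(n^2)}$ for $n$ variables, whereas conditioning allows $2^{O(n)}$. Neither shared subformulas nor coins of known bias remove the quadratic exponent. In terms of length the cost is also superexponential, although a factor of $\log m$ remains between the exponents of Theorems 3.5 and 4.8.
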